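# On the Bahncard problem with many kinds of cards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer showed that the optimal deterministic competitive ratio of the Bahncard Problem is $2-\beta$, where $\beta$ is the price reduction factor of the only card on sale. We study the problem for an arbitrary finite menu of cards, each with its own price, reduction factor and validity period. If the menu has $D$ different validity periods, we give a $4D$-competitive deterministic algorithm, whatever the number of cards. For every $D$, no smaller bound holds for all such menus. Against an oblivious adversary, the worst-case randomized ratio is $\Theta(\log(D+1))$. If all cards have the same validity period, we show that the optimal deterministic and randomized ratios of each individual menu are the same as if the cards never expired. Finally, the worst-case deterministic ratio for $K$ kinds of cards with reduction factors at least $\beta$ is exactly $\min\{1/\beta,\ 1+K(1-\beta)\}$. For $K=1$ this is Fleischer's bound.

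*Keywords:* Bahncard Problem; Competitive analysis; Multislope ski rental; Online algorithm; Parking permits

## 1. Introduction

In the *Bahncard Problem* [11], a traveler who does not know her future trips may at any time pay $C$ for a card that multiplies all ticket prices by $\beta$ for a period of length $T$. Fleischer [11] proved that the optimal deterministic competitive ratio is $2-\beta$. He also proved a randomized lower bound of $e/(e-1+\beta)$ and matched it for $T=\infty$. Karlin et al. [13] matched it for all $T$.

A real traveler must also decide *which* card to buy, since railways sell several discounts for several periods. Timm and Storandt [17] introduced the *Multi-Kind Bahncard Problem*, gave an optimal offline algorithm, and analyzed several online strategies. To our knowledge, tight bounds for more than one kind of card were known only in the following two special cases.

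If no card expires, we have *multislope ski rental* with every option paid in full. Doubling is 4-competitive [4, 10], and randomized doubling is $e$-competitive [14]. These constants are optimal, by results of Meng [15] and Azar et al. [2], respectively. Augustine et al. [1] compute a nearly optimal deterministic strategy for any given instance.

If every card makes travel free, we have Meyerson's *Parking Permit Problem* [16]. Coester and Turoczy [9] showed that with $K$ kinds of permits the deterministic ratio is exactly $K$ and the randomized ratio is $\ln K+\ln\ln K+O(1)$.

In this paper, we allow arbitrary discounts and arbitrary periods together. Let $D$ be the number of different validity periods in the menu. Our main result is that the worst-case deterministic ratio is exactly $4D$ (Theorems 4 and 7). The upper bound comes from an algorithm FIT, which takes one multislope strategy for each period and achieves the sum of their ratios. The lower bound shows that the factor 4 can be forced for all periods at once.

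FIT gives two further exact results. First, for $K$ kinds of cards with reduction factors at least $\beta$, the worst-case deterministic ratio is $\min\{1/\beta,1+K(1-\beta)\}$ (Theorems 5 and 8). For $K=1$ this is Fleischer's theorem. For $\beta=0$ it agrees with [9], with the single ticket counted as one more permit. Second, if $D=1$, then the optimal ratio of *every* menu is the multislope ratio of that menu, with or without randomization (Theorems 9 and 10). So the independence of $T$ established in [11, 13] for one card holds for any number of cards with a common period.

Randomization helps much more when $D$ is large. We give an $O(\log(D+1))$-competitive algorithm against an oblivious adversary, again for any number of cards, and a lower bound of the same order (Theorems 12 and 13). Our constant is large. For pure parking permits, the algorithm of [9] is better.

Our analyses use the online primal-dual method [6], which was applied to a single Bahncard in [3] and to permits in [9]. Our lower bounds use nested time scales as in [9, 16]. Other borrowed ideas are credited where they occur.

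Section 2 fixes the model, and Section 3 bounds the offline cost from below. Section 4 contains the deterministic lower bounds and the algorithm FIT. Section 5 treats randomized algorithms.

## 2. Definitions

A *menu* $M$ is a finite nonempty set of *kinds* of cards. Kind $k$ has a *price* $C_k>0$, a *factor* $\beta_k\in[0,1)$ and a *period* $T_k\in(0,\infty]$. A card of kind $k$ bought at time $t$ is valid during $[t,t+T_k)$.

In the problem $\mathrm{BP}(M)$, an algorithm receives a finite sequence $\sigma$ of requests $(t_i,p_i)$, with $t_1<t_2<\cdots$ and $p_i>0$. At request $i$ it may buy any cards, each at its full price. It then pays $p_i$ times the smallest factor of its valid cards, or $p_i$ if it has none. Buying between requests never helps, so we disallow it.

We write $c_{\mathtt A}(\sigma)$ for the total cost of an algorithm $\mathtt A$, and $\mathtt{OPT}$ for an optimal offline algorithm. An online algorithm $\mathtt A$ is *$\rho$-competitive* if $c_{\mathtt A}(\sigma)\le\rho\,c_{\mathtt{OPT}}(\sigma)$ for all $\sigma$. For randomized algorithms we use the expected cost, and $\sigma$ is fixed in advance (an *oblivious adversary*). If all factors are at least $\beta$, then the algorithm NEVER, which buys no cards, is $1/\beta$-competitive. We read $1/0$ as $\infty$ and write $u^+=\max\{u,0\}$.

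We partition $M$ into *classes* $M_1,\dots,M_D$ such that all kinds in a class have the same period. Unless stated otherwise, there is one class for each period.

For a class $M_d$, let
$$f_d(s)=\min\Big\{s,\ \min_{k\in M_d}(C_k+\beta_ks)\Big\}.$$
This is the optimal cost, using $M_d$, of tickets with total price $s$ within one period. The function $f_d$ is concave and piecewise linear. Its right derivative $g_d$ is a nonincreasing step function with values in $[0,1]$.

A *strategy* for $M_d$ is a vector $\theta\in[0,\infty]^{M_d}$ of *thresholds*. It describes a traveler whose cards never expire and who buys kind $k$ when her ticket prices add up to $\theta_k$. Her factor at total $z$ and her cost up to total $s$ are
$$\varphi_\theta(z)=\min\big(\{1\}\cup\{\beta_k:\theta_k\le z\}\big),\qquad F_\theta(s)=\sum_{k:\,\theta_k<s}C_k+\int_0^s\varphi_\theta(z)\,dz .$$
A possibly random strategy has *ratio* $\rho$ if $\mathbb E F_\theta(s)\le\rho f_d(s)$ for all $s\ge0$.

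Let $\rho_{\rm det}(M_d)$ and $\rho_{\rm rand}(M_d)$ be the smallest ratios of deterministic and of random strategies. These are the multislope ratios of $M_d$, and they do not involve the period. The minima exist because $F_\theta(s)$ is lower semicontinuous in $\theta$, and both the cube $[0,\infty]^{M_d}$ and the space of distributions on it are compact.

The following bounds are known. We include the proof for completeness.

**Lemma 1** ([4, 10, 14]). *We have $\rho_{\rm det}(M_d)\le4$ and $\rho_{\rm rand}(M_d)\le e$.*

**Proof.** Fix $a>1$ and $u\in[0,1)$. For $j\in\mathbb Z$, let $h_j=a^{j+u}$ and $s_j=\sup\{s:f_d(s)\le h_j\}$. Whenever $s_{j-1}<\infty$, choose an option (a kind, or no card) that is optimal at $s_j$. If $s_j=\infty$, choose one that is optimal for all large $s$. Buy it at threshold $s_{j-1}$, unless it was bought before. For all sufficiently small $j$, the option is to buy no card.

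The stage $[s_{j-1},s_j)$ costs at most $h_j$. It contributes to $F_\theta(s)$ only if $s_{j-1}<s$, which implies $h_{j-1}<f_d(s)$. Hence $F_\theta(s)\le ha/(a-1)$ for $s>0$, where $h$ is the smallest $h_j\ge f_d(s)$. For $a=2$ we have $h\le2f_d(s)$. For $a=e$ and uniform $u$ we have $\mathbb Eh=(e-1)f_d(s)$. □

## 3. A bound on the offline cost

We lay the requests side by side on the *fare axis*, so that request $i$ occupies a half-open interval of length $p_i$. For a point $x$ of this interval, let $t(x)=t_i$. Our algorithms sweep through the interval to decide which cards to buy. They buy all these cards before paying for ticket $i$.

The next lemma is weak linear programming duality.

**Lemma 2.** *Let $y$ be a step function from the fare axis to $[0,1]$, and let $\lambda\ge1$. Suppose that for every kind $k$ and every time interval $I=[\tau,\tau+T_k)$,*
$$\int_{t(x)\in I}(y(x)-\beta_k)^+\,dx\le\lambda C_k. \tag{1}$$
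*Then $Y:=\int y(x)\,dx\le\lambda\,c_{\mathtt{OPT}}(\sigma)$.*

**Proof.** Let $\beta^*(x)$ be the factor used by OPT at time $t(x)$. Then $y\le\beta^*+(y-\beta^*)^+$. The first term integrates to the ticket cost of OPT. The second vanishes where OPT uses no card. By (1), its integral over the requests for which OPT uses a particular card is at most $\lambda$ times the price of that card. □

## 4. Deterministic online algorithms

We begin with the lower bounds. The first one uses the lower bound for online bidding.

**Lemma 3** ([8]). *For every $\rho\in(1,4)$ there is an integer $m\ge 1$ such that every integer sequence $0=b_0<b_1<\dots<b_\ell=m$ has an index $i<\ell$ with $b_1+\dots+b_{i+1}\ge\rho(b_i+1)$.*

**Proof.** Write $B_i=b_1+\dots+b_i$. If the claim fails, then for every $m$ some sequence ending in $m$ satisfies $B_{i+1}<\rho(b_i+1)$ throughout. This inequality leaves finitely many choices for $b_{i+1}$, given $b_i$. By König's lemma, some infinite increasing sequence satisfies it.

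Fix $\rho'\in(\rho,4)$. For large $i$ we have $B_{i+1}\le\rho'(B_i-B_{i-1})$. The quotients $x_i=B_i/B_{i-1}>1$ then satisfy $x_{i+1}\le\rho'(1-1/x_i)\le(\rho'/4)x_i$, which is impossible. □

For $D=1$, the following theorem is due to Meng [15], who embeds bidding by means of rapidly decreasing factors. We use the same device in the last step of the proof.

**Theorem 4.** *For every $D\ge1$ and $r<4D$ there is a menu with $D$ periods for which no deterministic online algorithm is $r$-competitive.*

**Proof.** We first study a *covering game*. Each kind has a price, a finite period, and a *height* in $\{1,\dots,H\}$, and some kind has height $H$. Each request has a time and a height. The algorithm must answer it by holding a valid card of at least that height, and it pays only for cards.

An adaptive adversary *forces $r$* if, against all answers, it makes at least one request and the algorithm pays at least $r$ times the optimum. We also require the number and the times of the requests to be bounded independently of the answers. We show by induction on $D$ that every $r<4D$ can be forced in some game with $D$ periods. Fix $\rho\in(1,4)$, and take $m$ from Lemma 3.

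*One period.* For $a=1,\dots,m$ there is a kind of height $a$ and price $a$. The adversary requests height $b+1$, where $b$ is the largest height bought so far (initially 0). It stops if, after the answer, the algorithm has spent at least $\rho(b+1)$. By Lemma 3, this happens at the latest when kind $m$ is bought. We take the period longer than any play. Then the optimum is at most $b+1$, so $\rho$ is forced.

*One more period.* Suppose that $r>0$ is forced in a game $G$ with $H$ heights. Let $c$ be the smallest price in $G$. Let $U$ bound the optimum of every prefix of every play of its adversary. Given $\varepsilon\in(0,1)$, choose $0<w_1<\dots<w_m$ with
$$c\,w_{a+1}\ge rUw_a\quad(1\le a<m),\qquad mrUw_m\le\varepsilon .$$
The new game has two sorts of kinds.

- The *short* kinds form $m$ copies of $G$. In copy $a$, heights are increased by $(a-1)H$, prices are multiplied by $w_a$, and periods are unchanged.
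- For $a=1,\dots,m$ there is a *long* kind $a$, of height $aH$ and price $a$. The long kinds share a new period, longer than the old periods and than any play described below.

The adversary plays in rounds, and between rounds it waits until all short cards have expired. Let $b$ be the largest long kind bought before the current round (0 if there is none). In this round the adversary simulates the adversary of $G$ in copy $b+1$. The round ends when the simulation stops. It also ends right after any request at which the algorithm buys a card from a copy above $b+1$, or a long kind above $b$. If such a long kind is bought, we call the round *interrupted*. At most $m$ rounds are interrupted.

Let $u$ be the optimal cost of serving the round with copy $b+1$, so that $cw_1\le u\le Uw_{b+1}$. In an uninterrupted round the algorithm spends at least $ru$ on short cards. Indeed, a card from a higher copy costs at least $cw_{b+2}\ge ru$. If it buys no such card, then its purchases from copy $b+1$ in this round are legal answers in $G$, and the induction hypothesis applies.

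Let $V$ be the sum of the values $u$ over all rounds so far. The algorithm has then spent at least $rV-mrUw_m\ge rV-\varepsilon$ on short cards. The adversary stops after a round as soon as one of the following holds, where $b$ is still the value from the start of that round:

(a) the algorithm has spent at least $\rho(b+1)$ on long cards;

(b) $rV-\varepsilon\ge(r+4)m$.

By Lemma 3, (a) occurs at the latest when long kind $m$ is bought, so copy $b+1$ always exists. Since $u\ge cw_1$, condition (b) bounds the number of rounds.

One long card of kind $b+1$ serves all requests, so the optimum is at most $\min\{V,b+1\}$. In case (a) the algorithm pays at least
$$rV-\varepsilon+\rho(b+1)\ge(r+\rho-\varepsilon)\min\{V,b+1\}.$$
In case (b) it pays at least $(r+4)m\ge(r+4)(b+1)$. Thus $r+\rho-\varepsilon$ is forced. As $\rho$ may be arbitrarily close to 4 and $\varepsilon$ to 0, the induction is complete.

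*From heights to factors.* Take a game with $D$ periods and smallest price $c$, in which $r'\in(r,4D)$ is forced with at most $n$ requests. Let $\Lambda>1$ exceed all prices. Give a kind of height $h$ the factor $\Lambda^{-2h}$, and a request of height $h$ the ticket price $\Lambda^{2h-1}$. This ticket costs at most $1/\Lambda$ with a card of height at least $h$, and at least $\Lambda$ without one.

An algorithm $\mathtt A$ for this menu yields a covering algorithm of no larger cost: copy the purchases of $\mathtt A$, and buy a card of maximum height whenever $\mathtt A$ has no sufficient card. The Bahncard optimum exceeds the covering optimum by at most $n/\Lambda$, and the covering optimum is at least $c$. So the ratio of $\mathtt A$ is at least $r'/(1+n/(c\Lambda))$. This exceeds $r$ for large $\Lambda$. □

The second lower bound adapts the parking permit adversary of [9, 16] to partial discounts.

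**Theorem 5.** *Let $K\ge1$, $\beta\in[0,1)$ and $R=\min\{1/\beta,1+K(1-\beta)\}$. For every $r<R$ there is a menu of $K$ kinds, all with factor $\beta$, for which no deterministic online algorithm is $r$-competitive.*

**Proof.** Let $L$ be a large integer and $C_k=L^k$ for $k=1,\dots,K$. A *0-block* is one request of price 1. A *$k$-block* consists of $LC_k$ successive $(k-1)$-blocks with gaps $2T_{k-1}$, where $T_0=1$. However, it ends early, right after a request, if the algorithm $\mathtt A$ buys a kind $j\ge k$ at that request. We choose $T_k$ larger than $T_{k-1}$ and than the duration of any $k$-block. The sequence $\sigma$ is one $K$-block. By construction, every card of $\mathtt A$ expires before the next request.

Let $P$ be the number of requests. Let $S_k$ be the amount $\mathtt A$ spends on kind $k$, and let $S=\sum_kS_k$. At most $S/L$ tickets are reduced, so
$$c_{\mathtt A}(\sigma)\ge(1-1/L)(P+S).$$

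The number of $k$-blocks is at most $\sum_{j\ge k}S_j/C_j+P/(LC_k)$. Buying one card of kind $k$ for each $k$-block therefore gives a total cost of at most $\beta P+S_k+(P+S)/L$. Averaging over $k$ and comparing with NEVER, we obtain
$$c_{\mathtt{OPT}}(\sigma)\le\min\{P,\ \beta P+S/K\}+(P+S)/L .$$

Put $u=S/(KP)$. We claim that $R\min\{1,\beta+u\}\le1+Ku$. For $u\ge1-\beta$ this follows from $R\le1+K(1-\beta)$. On $[0,1-\beta]$ both sides are affine, and the inequality holds at both ends. Hence $c_{\mathtt{OPT}}(\sigma)\le(1/R+1/L)(P+S)$, and the theorem follows as $L\to\infty$. □

We now define the *First-Fit-Algorithm* FIT. It is given a strategy $\theta^d$ for each class $M_d$. Each class has its own copy of $[0,\infty)$, whose points we call *slots*. A slot that is *taken* at time $t$ stays *occupied* during $[t,t+T)$, where $T$ is the period of the class. Otherwise it is *free*. Let $z_d$ be the lowest free slot of class $d$.

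At each point $x$ of the sweep through a request, FIT sets
$$y(x)=\min_d g_d(z_d),\qquad v_d(x)=\frac{y(x)}{g_d(z_d)},$$
where $0/0=1$. The pointer $z_d$ moves to the right at speed $v_d$. It takes the free slots that it passes and jumps over occupied ones. Whenever slot $\theta^d_k$ of class $d$ is taken, FIT buys a card of kind $k$.

All speeds lie in $[0,1]$, and a class attaining the minimum has speed 1. Speeds change only when a pointer reaches a breakpoint of $g_d$ or an occupied interval. So a request causes finitely many changes. The set $E_i^d$ of slots of class $d$ taken during request $i$ is a finite union of bounded intervals $[a,b)$. Note that these sets and $y$ do not depend on the strategies.

**Lemma 6.** *For every $\sigma$ there are finitely many numbers $L_{d,\ell}>0$, independent of the strategies, such that*
$$c_{\mathtt{FIT}}(\sigma)\le\sum_d\sum_\ell F_{\theta^d}(L_{d,\ell})$$
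*and, for every class $d$,*
$$\sum_\ell f_d(L_{d,\ell})=Y\le c_{\mathtt{OPT}}(\sigma),\qquad\text{where } Y=\int y(x)\,dx .$$

**Proof.** Fix a class $d$ with period $T$. The first-fit rule has the following consequence:

($*$) If $z\in E_i^d$ and $z'\le z$, then $z'\in E_j^d$ for some $j$ with $t_j\in(t_i-T,t_i]$.

Let $n_d(z)$ be the number of requests that take slot $z$. The times of these requests are at least $T$ apart, so the corresponding intervals in ($*$) are disjoint. Hence $n_d(z')\ge n_d(z)$ for $z'\le z$. Thus $n_d$ is a nonincreasing, right-continuous, integer-valued function of bounded support, and we can write
$$n_d=\sum_\ell\mathbf 1_{[0,L_{d,\ell})}.$$
Since $v_d\,g_d(z_d)=y$ at every point of the sweep,
$$\sum_\ell f_d(L_{d,\ell})=\int_0^\infty n_d(z)g_d(z)\,dz=\int v_d\,g_d(z_d)\,dx=Y .$$

Next, let $k\in M_d$ and $I=[\tau,\tau+T)$. Since $v_d\le1$, we have $(y-\beta_k)^+\le v_d\,(g_d(z_d)-\beta_k)^+$. No slot of class $d$ is taken twice during $I$. Therefore
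$$\int_{t(x)\in I}(y-\beta_k)^+dx\le\int_0^\infty(g_d(z)-\beta_k)^+dz=\sup_{s\ge0}\big(f_d(s)-\beta_ks\big)\le C_k,$$
where the equality holds because $g_d$ is nonincreasing. This applies to every class, so Lemma 2 gives $Y\le c_{\mathtt{OPT}}(\sigma)$.

It remains to bound the cost of FIT. If $z\in E_i^d$, then by ($*$) FIT holds at time $t_i$ a valid card of every kind $k\in M_d$ with $\theta_k^d\le z$. So its factor for request $i$ is at most $\varphi_{\theta^d}(z)$. Some speed always equals 1, so the sets $E_i^1,\dots,E_i^D$ have total length at least $p_i$. Ticket $i$ therefore costs at most $\sum_d\int_{E_i^d}\varphi_{\theta^d}(z)\,dz$.

Let $\mu_d$ be the measure on $[0,\infty)$ with density $\varphi_{\theta^d}$ plus an atom $C_k$ at each finite $\theta^d_k$. Then $\mu_d([0,s))=F_{\theta^d}(s)$. Including cards, request $i$ costs at most $\sum_d\mu_d(E_i^d)$. Summing over $i$ gives
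$$c_{\mathtt{FIT}}(\sigma)\le\sum_d\int n_d\,d\mu_d=\sum_d\sum_\ell F_{\theta^d}(L_{d,\ell}).\qquad\square$$

**Theorem 7.** *With optimal deterministic strategies, FIT is $\sum_d\rho_{\rm det}(M_d)$-competitive for $\mathrm{BP}(M)$. In particular, it is $4D$-competitive for every menu with $D$ periods.*

**Proof.** By Lemma 6,
$$c_{\mathtt{FIT}}(\sigma)\le\sum_d\rho_{\rm det}(M_d)\sum_\ell f_d(L_{d,\ell})\le\sum_d\rho_{\rm det}(M_d)\,c_{\mathtt{OPT}}(\sigma).$$
The second claim follows from Lemma 1. □

By Theorem 4, the bound $4D$ cannot be improved. For a short menu, we can do better by charging the tickets only once.

**Theorem 8.** *If each kind $k$ forms its own class and has threshold $\theta_k=C_k/(1-\beta_k)$, then FIT is $\big(1+\sum_k(1-\beta_k)\big)$-competitive.*

**Proof.** We index the classes by their kinds. Here $\varphi_{\theta_k}=g_k$, since both functions equal 1 below $\theta_k$ and $\beta_k$ from $\theta_k$ on. At each point $x$, some class $k$ has speed 1 and $g_k(z_k)=y(x)$. By ($*$), the factor of FIT at time $t(x)$ is at most $y(x)$. So the tickets cost at most $Y$.

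FIT buys kind $k$ exactly $n_k(\theta_k)$ times, which is the number of indices $\ell$ with $L_{k,\ell}>\theta_k$. For each of them, $C_k=(1-\beta_k)f_k(\theta_k)\le(1-\beta_k)f_k(L_{k,\ell})$. By Lemma 6, kind $k$ costs at most $(1-\beta_k)Y$ in total, and $Y\le c_{\mathtt{OPT}}(\sigma)$. □

So for $K$ kinds with factors at least $\beta$, either FIT or NEVER meets the bound of Theorem 5. With a single period, FIT is optimal for each individual menu.

**Theorem 9.** *If all kinds in $M$ have the same period, then the optimal deterministic competitive ratio of $\mathrm{BP}(M)$ is $\rho_{\rm det}(M)$, and FIT attains it.*

**Proof.** The upper bound is Theorem 7. For the lower bound, let $\mathtt A$ be $\rho$-competitive. Write $f=f_1$, let $C$ be the smallest price, and put $\eta=\delta/C$ for some $\delta>0$. Give $\mathtt A$ an infinite sequence of requests of price $\delta$ within one period. Its cost $c_n$ on the first $n$ requests is at most $\rho f(n\delta)$.

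Set $\theta_k=i\delta$ if $\mathtt A$ first buys kind $k$ at request $i$, and $\theta_k=\infty$ if it never does. This strategy obtains each discount one request later than $\mathtt A$. Over the first $n$ requests, the delay costs at most $\delta$, and it costs nothing unless $\mathtt A$ has bought a card. So it costs at most $\eta c_n$. Hence, for $n\ge0$ and $n\delta<s\le(n+1)\delta$,
$$F_\theta(s)\le(1+\eta)c_n+(s-n\delta). \tag{2}$$

If $s\le C$, then $f(s)=s$, and the right side is at most $(1+\eta)\rho s$. If $s>C$, then $s-n\delta\le\eta C\le\eta f(s)$. In both cases $F_\theta(s)\le(1+2\eta)\rho f(s)$. Letting $\delta\to0$ gives $\rho_{\rm det}(M)\le\rho$. □

As an example, take three annual cards with prices 60, 240 and 4000, and factors $\frac34$, $\frac12$ and 0. Use the thresholds $\infty$, 240 and 7520. Then $F_\theta(s)\le2f(s)$ for $s\le7520$. For larger $s$ we have $F_\theta(s)=8120$ and $f(s)=4000$. So FIT is 2.03-competitive for this menu on all request sequences.

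## 5. Randomized online algorithms

Let R-FIT draw an optimal random strategy for each class, once at the beginning, and then run FIT.

**Theorem 10.** *R-FIT is $\sum_d\rho_{\rm rand}(M_d)$-competitive. If all kinds have the same period, then its ratio $\rho_{\rm rand}(M)\le e$ is the optimal randomized competitive ratio of $\mathrm{BP}(M)$.*

**Proof.** The numbers $L_{d,\ell}$ in Lemma 6 do not depend on the strategies, so we may take expectations in the proof of Theorem 7. For the lower bound, apply the construction of Theorem 9 to a randomized algorithm. It yields a random strategy that satisfies (2) for every outcome. Take expectations in (2), use $\mathbb Ec_n\le\rho f(n\delta)$, and conclude as before. □

For many periods we use a different algorithm. It deterministically issues *tokens*, each standing for a fraction of a card, and turns a random subset of them into real cards. A token is useful only if it expires late enough and its discount is large enough. So the selection must respect two orders at once.

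Consider a finite stream of tokens with two linear orders $\prec_1$ and $\prec_2$, where tokens can be compared once they have arrived. A *quadrant* is the intersection of an upward closed set of $\prec_1$ with an upward closed set of $\prec_2$.

The next proof follows the quasi-uniform sampling method of Varadarajan [18] and Chan et al. [7]. Bhore et al. [5] adapted that method to online problems, and Hathcock et al. [12] round online for bottomless rectangles with a loss of $O(\log\log n)$ on $n$ points. We need a constant loss for quadrants, which the ownership rule below provides.

**Lemma 11.** *There is an absolute constant $\kappa$ with the following property. For every power of two $N\ge16$, a randomized online procedure irrevocably selects tokens, at or after their arrival, such that for every fixed stream:*

*(a) after each arrival, every quadrant containing at least $N$ arrived tokens contains a selected token;*

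*(b) each token is selected with probability at most $\kappa/N$.*

**Proof.** A *cell* is the intersection of a quadrant with a prefix of the stream. For a nonempty cell $Q$, let $p$ be its last token in the stream and $a$ its $\prec_1$-smallest token. Among the tokens that arrive no later than $p$ and are $\succeq_1a$, the cell consists of the $|Q|$ largest with respect to $\prec_2$. So $Q$ is determined by $p$, $a$ and $|Q|$, and it is known when $p$ arrives.

The *owner* of $Q$ is $a$ if $a\preceq_2p$, and $p$ otherwise. Deleting the owner leaves a cell: we shrink the quadrant to delete $a$, and the prefix to delete $p$.

We claim that a token $w$ owns at most $2m^2$ cells of size at most $m$.

- Suppose that $w=a\preceq_2p$. Then $p$ is at least $w$ in both orders. Every token with this property that arrives no later than $p$ belongs to $Q$. So $p$ is among the first $m$ such tokens in the stream.
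- Suppose that $w=p\prec_2a$. Let $W$ be the set of tokens that arrive before $w$ and are $\succ_2w$. Then $a\in W$, and all members of $W$ that are $\succeq_1a$ belong to $Q$. So $a$ is among the $m$ largest members of $W$ with respect to $\prec_1$.

In each case there are at most $m$ choices for the pair $(p,a)$ and $m$ choices for $|Q|$. This proves the claim.

For a power of two $m\ge32$, we define the *$m$-filter*. It marks each arriving token independently with probability $q=\frac12+m^{-1/4}\le1$. A cell $Q$ of size at most $m$ is *bad* if it has fewer than $q|Q|-m^{3/4}$ marked tokens. The filter passes on each marked token when it arrives. It passes on the owner of each bad cell when the last token of that cell arrives. No token is passed on twice.

By Hoeffding's inequality, a given cell is bad with probability at most $e^{-2\sqrt m}$. By the claim, a token is therefore passed on with probability at most $(1+\varepsilon_m)/2$, where
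$$\varepsilon_m=2m^{-1/4}+4m^2e^{-2\sqrt m}.$$

Suppose that a quadrant has received $m$ tokens. The first $m$ of them form a cell. Delete owners from it until a cell $Q'$ remains that is not bad; the empty cell is not bad. All deleted tokens have been passed on, and so have the marked tokens of $Q'$. Their number is at least
$$(m-|Q'|)+q|Q'|-m^{3/4}\ge qm-m^{3/4}=m/2 .$$

Now chain the filters for $m=N,N/2,\dots,32$, using independent coins, and select the tokens that leave the last filter. If $N=16$, select every token. Property (a) holds for every outcome of the coins. Conditioned on the coins of the earlier filters, each filter sees a fixed stream. Hence (b) holds with
$$\kappa=16\prod_{i\ge5}(1+\varepsilon_{2^i})<\infty.\qquad\square$$

We now define the algorithm DRAW. It first shortens each class. For each integer $j$, among the kinds of the class with price in $(2^{j-1},2^j]$, it picks one of smallest factor, if there are any. It *keeps* this kind if its factor is smaller than that of every kind in the class with price at most $2^{j-1}$. The kept kinds of a class have strictly decreasing factors in order of price. For a kept kind $k$, let $\bar\beta_k$ be the factor of the next cheaper kept kind in its class, or 1 if there is none.

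Let $N$ be the smallest power of two with $N\ge\max\{D,16\}$. A token of kind $k$ has the same factor and period as a card of kind $k$, counted from the time of its issue. At each point of the sweep, let $\nu_k$ be the number of valid tokens of kind $k$. Let $y$ be the $N$th smallest factor of all valid tokens, counted with multiplicity, or 1 if there are fewer than $N$. Put
$$\delta_k=\big(\min\{y,\bar\beta_k\}-\beta_k\big)^+ .$$
Each kept kind $k$ has an account, initially empty, which is filled at rate $(\nu_k+1)\delta_k$. When it reaches $C_k$, it is emptied and a token of kind $k$ is issued. This is a discrete form of the multiplicative update in [6, 9], with the discount split into layers.

The tokens are fed to the procedure of Lemma 11. Here $\prec_1$ orders them by increasing expiry time and $\prec_2$ by decreasing factor, with ties broken by order of issue. When a token is selected, DRAW buys a card of its kind. This card expires no earlier than the token.

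**Theorem 12.** *For every menu with $D$ periods, DRAW is $4(1+2\kappa)(1+\ln N)$-competitive. In particular, its ratio is $O(\log(D+1))$.*

**Proof.** The function $y$ and the token stream depend only on $\sigma$. Let $Y=\int y\,dx$.

*Tickets.* The tokens that expire after time $t(x)$ and have factor at most $y(x)$ form a quadrant. If $y(x)<1$, then at least $N$ of them have been issued. By Lemma 11(a), DRAW holds a valid card with factor at most $y(x)$. So the tickets cost at most $Y$.

*Cards.* The number $\delta_k$ is the length of $[\beta_k,\bar\beta_k)\cap[0,y)$. Within a class these intervals are disjoint, so $\sum_k\delta_k\le Dy$. Moreover, $\delta_k>0$ implies $\beta_k<y$, and fewer than $N$ valid tokens have a factor below $y$. The accounts are therefore filled at a total rate of at most
$$(N-1)y+Dy\le2Ny .$$
So there are finitely many tokens, and their prices add up to at most $2NY$. By Lemma 11(b), the cards cost at most $2\kappa Y$ in expectation.

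*The offline cost.* Fix a class with period $T$ and an interval $I=[\tau,\tau+T)$. Let $\ell$ be a kept kind of this class. Tokens of kind $\ell$ issued during $I$ remain valid until the end of $I$.

Consider the part of the sweep in $I$ during which exactly $i$ such tokens have been issued. There the account is filled at rate at least $(i+1)\delta_\ell$, and it receives at most $C_\ell$. If $i\ge N$, then $\delta_\ell=0$. Thus
$$\int_{t(x)\in I}\delta_\ell\,dx\le C_\ell\sum_{i=0}^{N-1}\frac1{i+1}\le C_\ell(1+\ln N).$$

Now let $k$ be any kind in the class, with $C_k\in(2^{j-1},2^j]$. Let $J$ be the set of kept kinds of the class with price at most $2^j$. One of them has factor at most $\beta_k$, so the intervals $[\beta_\ell,\bar\beta_\ell)$ with $\ell\in J$ cover $[\beta_k,1)$. Hence
$$(y-\beta_k)^+\le\sum_{\ell\in J}\delta_\ell,\qquad\sum_{\ell\in J}C_\ell\le2^{j+1}\le4C_k .$$
So (1) holds with $\lambda=4(1+\ln N)$. By Lemma 2, the expected cost of DRAW is at most $(1+2\kappa)Y\le(1+2\kappa)\lambda\,c_{\mathtt{OPT}}(\sigma)$. □

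We finish with a lower bound. Define $q_0=1$ and $q_k=q_{k-1}(1-e^{-1/q_{k-1}})$. For $D=1$, the next theorem is Fleischer's bound $e/(e-1+\beta)$. For $\beta=0$, it is the bound of Coester and Turoczy [9], whose recurrence is the one satisfied by $1/q_k$.

**Theorem 13.** *Let $D\ge1$, $\beta\in[0,1)$ and $r<1/(\beta+(1-\beta)q_D)$. There is a menu of $D$ kinds with different periods, all with factor $\beta$, for which no randomized online algorithm is $r$-competitive. Moreover, $1/q_D\ge\ln(D+e)$.*

**Proof.** Let $L$ be a large integer and $C_k=(1-\beta)L^k$. We use blocks, gaps and periods as in Theorem 5, but now the blocks do not depend on the algorithm. A $k$-block consists of $\min\{G,L^2\}$ independent $(k-1)$-blocks, where $G$ is an independent geometric random variable on $\{1,2,\dots\}$ with mean $L$. The sequence $\sigma$ is one $D$-block. Let $P$ be its number of requests. Then $\mathbb EP/L^D\to1$ as $L\to\infty$.

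A card of kind $k$ is useless after the $k$-block in which it is bought. Given the history up to a request, the current $j$-block has in expectation at most $L-1$ further $(j-1)$-blocks. Each of these has at most $L^{j-1}$ requests in expectation. So the expected number of requests left in the current $k$-block, including the present one, is at most
$$1+\sum_{j=1}^k(L-1)L^{j-1}=L^k .$$
Thus no card saves more than its price in expectation, and every online algorithm has expected cost at least $\mathbb EP$.

Give each 0-block the value $Z_0=1$. Give each $k$-block the value $Z_k=\min\{L^k,\sum Z_{k-1}\}$, where the sum runs over its sub-blocks. For each $k$-block, an offline algorithm can either buy kind $k$ or treat the sub-blocks separately. Hence $c_{\mathtt{OPT}}(\sigma)\le\beta P+(1-\beta)Z_D$.

Jensen's inequality gives $\mathbb EZ_k\le\mathbb E\min\{L^k,G\cdot\mathbb EZ_{k-1}\}$. As $L\to\infty$, $G/L$ converges in distribution to an exponential variable $X$ of mean 1, and $\mathbb E\min\{1,qX\}=q(1-e^{-1/q})$ for $q>0$. By induction, $\limsup_{L\to\infty}\mathbb EZ_k/L^k\le q_k$. So $\mathbb EP>r\,\mathbb E\,c_{\mathtt{OPT}}(\sigma)$ for large $L$, which proves the first claim.

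Finally, $u_k=1/q_k\ge1$ satisfies $u_k\ge u_{k-1}+e^{-u_{k-1}}$. Hence $e^{u_k}\ge e^{u_{k-1}}+1$, and $e^{u_D}\ge D+e$. □

Together with Theorem 12 and NEVER, this shows that the worst-case randomized ratio for menus with $D$ periods and factors at least $\beta$ is $\Theta(\min\{1/\beta,\log(D+1)\})$. The implied constants are absolute.

## 6. Conclusions

The worst-case difficulty of a Bahncard menu is governed by its number $D$ of validity periods. Deterministic algorithms can achieve exactly $4D$, and randomized ones $\Theta(\log(D+1))$. With a single period, the optimal ratios of a menu do not depend on that period, and they are at most 4 and $e$, respectively.

Two questions remain open. We have not determined the leading constant of the randomized ratio, and in particular we do not know whether $(1+o(1))\ln D$ is achievable for arbitrary menus. Also, for $D\ge2$ our bounds are tight only in the worst case over menus. It would be interesting to characterize the optimal ratio of a given menu with several periods.
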